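# On the Limits of Robust Approximate Duality in Multi-Objective Optimization: Sharp Tolerances and PPAD-Completeness under Uncertain Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun, Li, Long and Peng state that, under a closed convex constraint qualification, a weakly robust $\varepsilon$-efficient solution of an uncertain convex problem extends to a weakly $2\varepsilon$-efficient solution of its Wolfe and Mond-Weir duals. We find the best tolerances, allowing also the objectives to depend concavely on uncertain parameters. Under their qualification, the least tolerance is $\varepsilon$ for the Mond-Weir dual and $(\max_i\varepsilon_i)(1,\dots,1)$ for the Wolfe dual. Their multi-objective Wolfe theorem therefore holds for all data exactly when $\max_i\varepsilon_i\le2\min_i\varepsilon_i$. Under constraint-wise concave uncertainty and Slater's condition, the least Wolfe tolerance is $\varepsilon$. We then prove that, when the objectives are uncertain, the multipliers are hard to find. For every fixed $c\ge1$, attaining tolerance $c\varepsilon$ is PPAD-complete for unconstrained linear problems. For convex-concave problems with $n$ objectives, it requires $2^{\Omega(n)}$ deterministic first-order queries.

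**Key words:** *approximate efficient solutions, robust optimization, Wolfe and Mond-Weir duality, fixed points, lower bounds*

**Mathematics Subject Classification:** *90C29, 90C46, 90C60*

## 1 Introduction

Numerical methods return approximate solutions, and the duality theory of such solutions has been extended to problems with uncertain data. Lee and Lee [11] treated scalar convex problems. Sun, Li, Long and Peng [15] treated cone constraints and several objectives. Their Theorems 5.10 and 5.13 assert that a weakly robust $\varepsilon$-efficient solution can be completed by multipliers to a weakly $2\varepsilon$-efficient solution of a Wolfe dual and of a Mond-Weir dual. Approximate duality has since been studied for symmetric cone problems [1] and interval-valued problems [14]. As far as we know, neither the least vector tolerance nor the cost of finding the multipliers has been determined. This paper addresses both questions.

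Let $X$ and $Y$ be locally convex Hausdorff spaces, $C\subseteq X$ a nonempty closed convex set, and $K\subseteq Y$ a closed convex cone. Let $\mathcal U_1,\dots,\mathcal U_n,\mathcal V$ be nonempty compact convex subsets of locally convex Hausdorff spaces. Throughout, $g:X\times\mathcal V\to Y$ is continuous and $K$-convex in $x$, and each $f_i:X\times\mathcal U_i\to\mathbb R$ is continuous, convex in $x$ and concave in $u_i$. Put $F_i(x):=\max_{u_i\in\mathcal U_i}f_i(x,u_i)$. As in [10], we consider the robust counterpart

$$
(\mathrm{RUMP})\qquad\begin{cases}\min\ F(x):=(F_1(x),\dots,F_n(x))\\ \text{s.t. }\ g(x,v)\in-K,\ \forall v\in\mathcal V,\\ \qquad x\in C.\end{cases}
$$

The model of [15] is the case of *certain objectives*, in which every $\mathcal U_i$ is a singleton. As in [2, 15], the scenarios are variables of the dual problems.

We first determine the least tolerances. Under the constraint qualification of [15], they are $\varepsilon$ for the Mond-Weir dual and $\|\varepsilon\|_\infty(1,\dots,1)$ for the Wolfe dual. In particular, [15, Theorem 5.10] fails for $\varepsilon=(3,1)$. Under constraint-wise concave uncertainty and Slater's condition, the least Wolfe tolerance is $\varepsilon$.

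Our existence proof uses Brouwer's theorem, and our main lower bounds show that this reflects the nature of the problem. We encode smooth variational inequalities in the choice of multipliers for problems with uncertain objectives. This has the following consequences for unconstrained problems with equal positive tolerances.

- For linear data and any fixed $c\ge1$, finding multipliers with tolerance $c\varepsilon$ is PPAD-complete.
- For linear data and a point that approximately minimizes the average objective, the factor $n$ is attained by linear programming. The factor $n^{1-\alpha}$ is PPAD-hard for every fixed $\alpha\in(0,1]$.
- For smooth convex-concave data, any fixed factor requires $2^{\Omega(n)}$ deterministic queries. This holds even if multipliers satisfying the approximate optimality conditions are supplied.

Several ideas come from equilibrium theory. The existence proof adapts Negishi's method of welfare weights [12]. The encoding is in the spirit of Uzawa [16], of Debreu's construction of excess demands [5], and of the reduction from games to Leontief economies [4]. An exponential lower bound for price adjustment appears in [13]. Our reductions start from the hardness results of [3, 7].

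Section 2 collects the tools. Section 3 proves a new multiplier rule. Section 4 derives the duality theorems and shows that they are sharp. Section 5 proves the complexity results.

## 2 Preliminaries

We write $\Delta_n$ for the unit simplex of $\mathbb R^n$, $e$ for the all-ones vector, $e_j$ for the unit vectors, and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors, including strict ones, hold in every coordinate. The dual cone of $K$ is $K^*$, and $\lambda g:=\lambda\circ g$. The conjugate $\phi^*$, the indicator $\delta_C$ and the $\alpha$-subdifferential $\partial_\alpha$ are as in [17].

We use the following standard facts; see [17].

**Lemma 2.1.** (i) Let $\phi_1,\dots,\phi_l:X\to\mathbb R$ be continuous and convex, let $\phi:=\sum_i\phi_i$, and let $y\in C$ and $s\in\mathbb R$. Then $\phi(y)-\inf_C\phi\le s$ if and only if
$$0\in\sum_i\partial_{\alpha_i}\phi_i(y)+\partial_\gamma\delta_C(y)$$
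for some $\alpha_i,\gamma\ge0$ with $\sum_i\alpha_i+\gamma\le s$.

(ii) Let $W$ be compact and convex. If $\phi:C\times W\to\mathbb R$ is convex in the first variable, and continuous and concave in the second, then $\inf_C\max_W\phi=\max_W\inf_C\phi$.

We also need three results from complexity theory.

**Lemma 2.2** ([3]). It is PPAD-hard to find an additive $1/r$-approximate Nash equilibrium of an $r\times r$ bimatrix game with rational payoffs in $[0,1]$.

**Lemma 2.3** ([6]). Suppose that each instance of a problem specifies, in polynomial time, a nonempty rational polytope and a self-map of it. Suppose that the map can be evaluated exactly at rational points in polynomial time, and has a Lipschitz constant of polynomial bit length. Then finding a point that the map moves by at most a given positive rational number is in PPAD.

**Lemma 2.4** ([7]). There are absolute constants $\kappa\ge1$ and $\gamma\in(0,1)$ with the following property. Consider maps $\Psi:[0,1]^k\to[0,1]^k$ that are $\kappa$-Lipschitz for $\|\cdot\|_\infty$ and accessible only through their values. Every deterministic algorithm that finds $\xi$ with $\|\Psi(\xi)-\xi\|_\infty\le\gamma$ makes $2^{\Omega(k)}$ evaluations in the worst case.

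## 3 Robust Approximate Optimality Conditions

In this section we construct the multipliers used in the duality theorems. Let $\mathcal F$ be the feasible set of (RUMP), assumed nonempty, and fix $\varepsilon\in\mathbb R^n_+$.

**Definition 3.1.** A point $\bar x\in\mathcal F$ is *weakly robust $\varepsilon$-efficient* if no $x\in\mathcal F$ satisfies $F(x)<F(\bar x)-\varepsilon$.

**Definition 3.2.** (i) Condition (RCCCQ) of [15] holds if
$$\bigcup_{v\in\mathcal V,\ \lambda\in K^*}\operatorname{epi}\big((\lambda g)(\cdot,v)\big)^*+\operatorname{epi}\delta_C^*$$
is weak$^*$ closed and convex.

(ii) The *concave Slater condition* (CS) holds if $K=\mathbb R^m_+$, $\mathcal V=\prod_j\mathcal V_j$ and $g(x,v)=(g_j(x,v_j))_{j=1}^m$, where each $g_j$ is concave in $v_j$, and some $x_0\in C$ satisfies $g_j(x_0,v_j)<0$ for all $j$ and $v_j\in\mathcal V_j$. We allow $m=0$.

A *multiplier* is an element $\omega=(\mu,u,\lambda,v)$ of $\Omega:=\Delta_n\times\prod_i\mathcal U_i\times K^*\times\mathcal V$. With $f(x,u):=(f_i(x,u_i))_{i=1}^n$, put
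$$w(x,\omega):=f(x,u)+(\lambda g)(x,v)e,\qquad L(x,\omega):=\langle\mu,w(x,\omega)\rangle,\qquad q(\omega):=\inf_{x\in C}L(x,\omega).$$
We also put
$$p(\nu):=\inf_{x\in\mathcal F}\langle\nu,F(x)\rangle,\qquad P:=\{z\in\mathbb R^n:\langle\nu,z\rangle\ge p(\nu),\ \forall\nu\in\Delta_n\}.$$
Clearly $P+\mathbb R^n_+\subseteq P$. Since $(\lambda g)(\cdot,v)\le0$ on $\mathcal F$,
$$w(x,\omega)\le F(x)\quad(x\in\mathcal F),\qquad q(\omega)\le p(\mu).\tag{3.1}$$

**Definition 3.3.** A *certificate* for $\bar x\in\mathcal F$ is a multiplier $\omega$ with $\langle\mu,F(\bar x)\rangle-q(\omega)\le\langle\mu,\varepsilon\rangle$.

By (3.1), a point with a certificate is weakly robust $\varepsilon$-efficient. For certain objectives, Lemma 2.1(i) shows that certificates are exactly the multipliers in the optimality conditions of [15, Theorem 5.4].

**Lemma 3.4.** (i) Suppose that (RCCCQ) holds and that $\phi:X\to\mathbb R$ is continuous, convex and nonnegative on $\mathcal F$. Then $\phi+(\lambda g)(\cdot,v)\ge0$ on $C$ for some $\lambda\in K^*$ and $v\in\mathcal V$.

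(ii) Suppose that (CS) holds, $\nu\in\Delta_n$ and $p(\nu)>-\infty$. Then $q(\omega)=p(\nu)$ for some $\omega=(\nu,u,\lambda,v)$.

*Proof.* (i) The robust Farkas lemma [15, Lemma 3.8] says that $(0,0)$ belongs to the sum of $\operatorname{epi}\phi^*$ and the weak$^*$ closed convex hull of the set in Definition 3.2(i). By (RCCCQ), there are $\lambda$ and $v$ with
$$(0,0)\in\operatorname{epi}\phi^*+\operatorname{epi}((\lambda g)(\cdot,v))^*+\operatorname{epi}\delta_C^*.$$
Adding the three Fenchel-Young inequalities gives the claim.

(ii) The convex functions $G_j:=\max_{v_j}g_j(\cdot,v_j)$ are negative at $x_0$. The Lagrange multiplier theorem gives $\lambda\ge0$ with $\inf_C\big(\langle\nu,F\rangle+\sum_j\lambda_jG_j\big)=p(\nu)$. Now apply Lemma 2.1(ii) to the variables $x$ and $(u,v)$. □

A certificate controls $w(\bar x,\omega)$ in the single direction $\mu$. The next theorem controls it in all directions of $\Delta_n$ at once.

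**Theorem 3.5.** *Suppose that (CS) holds and that $\bar x$ is weakly robust $\varepsilon$-efficient. Then there exist $\omega\in\Omega$ and $r\in[0,1]$ such that*
$$L(\bar x,\omega)-q(\omega)\le r\langle\mu,\varepsilon\rangle\qquad\text{and}\qquad w(\bar x,\omega)-r\varepsilon\in P.\tag{3.2}$$

*Proof.* Separating $F(\bar x)-\varepsilon$ from the open convex set $F(\mathcal F)+\operatorname{int}\mathbb R^n_+$ gives $\nu^0\in\Delta_n$ with
$$p(\nu^0)\ge\langle\nu^0,F(\bar x)-\varepsilon\rangle.\tag{3.3}$$
Let $\delta\in(0,1]$, and let $S=\{\nu^0,\dots,\nu^N\}\subseteq\Delta_n$ be a finite set on which $p$ is finite. Denote by $E(S,\delta)$ the set of $(\omega,r)\in\Omega\times[0,1]$ satisfying
$$L(\bar x,\omega)-q(\omega)\le r\langle\mu,\varepsilon\rangle+\delta,\qquad\langle\nu,w(\bar x,\omega)-r\varepsilon\rangle\ge p(\nu)-\delta\quad(\nu\in S).\tag{3.4}$$

*Step 1: $E(S,\delta)$ is nonempty.* By Lemma 3.4(ii), choose $\omega^l=(\nu^l,u^l,\lambda^l,v^l)$ with $q(\omega^l)=p(\nu^l)$. For $\theta\in\Delta_{N+1}$ with $\theta>0$, define $\omega(\theta)$ by
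$$\mu=\sum_l\theta_l\nu^l,\qquad\lambda=\sum_l\theta_l\lambda^l,\qquad u_i=\frac{\sum_l\theta_l\nu_i^lu_i^l}{\mu_i},\qquad v_j=\frac{\sum_l\theta_l\lambda_j^lv_j^l}{\lambda_j}.$$
If a denominator vanishes for one such $\theta$, it vanishes for all, and we then use $u_i^0$ or $v_j^0$. Thus $\omega(\theta)$ is continuous. Concavity gives $L(\cdot,\omega(\theta))\ge\sum_l\theta_lL(\cdot,\omega^l)$, and hence
$$q(\omega(\theta))\ge\bar p(\theta):=\sum_l\theta_lp(\nu^l).$$
Define the continuous functions
$$r(\theta):=\frac{L(\bar x,\omega(\theta))-\bar p(\theta)}{\langle\mu(\theta),\varepsilon\rangle+\delta}\ge0,\qquad z_l(\theta):=p(\nu^l)-\big\langle\nu^l,\,w(\bar x,\omega(\theta))-r(\theta)(\varepsilon+\delta e)\big\rangle.$$
The choice of $r(\theta)$ gives $\langle z(\theta),\theta\rangle=0$. By (3.1), there is $A\ge0$ such that $z_l(\theta)\ge-A$ for all $l$ and $\theta$.

Choose $\sigma\in(0,1)$ with $\sigma A\le(1-\sigma)\delta$, and put $\Theta:=(1-\sigma)\Delta_{N+1}+\frac{\sigma}{N+1}e$. By Brouwer's theorem, the map $\theta\mapsto\operatorname{proj}_\Theta(\theta+z(\theta))$ has a fixed point $\theta\in\Theta$. At this point,
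$$\langle z(\theta),\theta'\rangle\le\langle z(\theta),\theta\rangle=0\qquad(\theta'\in\Theta).$$
Testing the vertices of $\Theta$ gives $(1-\sigma)z_l(\theta)\le\sigma A$, so $z_l(\theta)\le\delta$ for every $l$. For $l=0$, (3.1) and (3.3) now yield
$$\delta\ge z_0(\theta)\ge-\langle\nu^0,\varepsilon\rangle+r(\theta)\big(\langle\nu^0,\varepsilon\rangle+\delta\big).$$
Thus $r(\theta)\le1$. The first inequality in (3.4) follows from $q(\omega(\theta))\ge\bar p(\theta)$, and the others follow from $z_l(\theta)\le\delta$.

*Step 2: compactness.* Each $E(S,\delta)$ is closed, because $q$ is upper semicontinuous. On $E(\{\nu^0\},1)$, (3.3) and (3.4) give $(\lambda g)(\bar x,v)\ge-\|\varepsilon\|_\infty-1$. Hence $L(\bar x,\omega)$ is bounded below on this set, and by (3.4) so is $q(\omega)$. On the other hand, (CS) gives $\tau>0$ such that
$$q(\omega)\le L(x_0,\omega)\le\max_iF_i(x_0)-\tau\sum_j\lambda_j.$$
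So $\lambda$ is bounded, and $E(\{\nu^0\},1)$ is compact.

By Step 1, its closed subsets $E(S,\delta)$ have the finite intersection property. Any point common to all of them satisfies (3.2). □

## 4 Robust Approximate Duality Theorems

In this section we determine the least tolerances. To (RUMP) we attach the Wolfe dual
$$(\mathrm{RMD_W})\qquad\begin{cases}\max\ w(y,\omega)\\ \text{s.t. }\ L(y,\omega)-q(\omega)\le\langle\mu,\varepsilon\rangle,\quad y\in C,\ \omega\in\Omega,\end{cases}$$
and the Mond-Weir dual
$$(\mathrm{RMD_{MW}})\qquad\begin{cases}\max\ f(y,u)\\ \text{s.t. }\ \langle\mu,f(y,u)\rangle-q(\omega)\le\langle\mu,\varepsilon\rangle,\quad y\in C,\ \omega\in\Omega.\end{cases}$$
For $\eta\in\mathbb R^n_+$, a feasible point with value $z$ is *weakly $\eta$-efficient* if no feasible point has a value $z'>z+\eta$.

**Remark 4.1.** By Lemma 2.1(i), the Wolfe constraint says that
$$0\in\sum_i\partial_{\alpha_i}(\mu_if_i(\cdot,u_i))(y)+\partial_\beta((\lambda g)(\cdot,v))(y)+\partial_\gamma\delta_C(y)$$
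for some $\alpha_i,\beta,\gamma\ge0$ with sum at most $\langle\mu,\varepsilon\rangle$. In the Mond-Weir constraint, the bound on the sum is $\langle\mu,\varepsilon\rangle+(\lambda g)(y,v)$. For certain objectives, these are exactly the duals of [15, Section 5].

**Lemma 4.2** (Weak duality). If a feasible point of either dual has a value $z$ with $z+\eta-\varepsilon\in P$, then it is weakly $\eta$-efficient.

*Proof.* Let $z'$ be the value of any feasible point $(y',\omega')$ of the same dual. By (3.1),
$$\langle\mu',z'\rangle\le p(\mu')+\langle\mu',\varepsilon\rangle\le\langle\mu',z+\eta\rangle.$$
This excludes $z'>z+\eta$. □

**Theorem 4.3** (Strong duality). *Let $\bar x$ be weakly robust $\varepsilon$-efficient.*

(i) *Under (CS), some $(\bar x,\omega)$ is weakly $\varepsilon$-efficient for $(\mathrm{RMD_W})$.*

(ii) *Under (RCCCQ), some $(\bar x,\omega)$ is both weakly $\varepsilon$-efficient for $(\mathrm{RMD_{MW}})$ and weakly $\|\varepsilon\|_\infty e$-efficient for $(\mathrm{RMD_W})$.*

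*Proof.* (i) For the multiplier of Theorem 3.5, $(\bar x,\omega)$ is feasible and $w(\bar x,\omega)\in P$. Apply Lemma 4.2.

(ii) Apply Theorem 3.5 with $\mathcal F$ in place of $C$ and with $m=0$. This does not change $P$. We obtain $\mu$, $u$ and $r\in[0,1]$ such that $f(\bar x,u)-r\varepsilon\in P$ and
$$\langle\mu,f(x,u)\rangle\ge\langle\mu,f(\bar x,u)-r\varepsilon\rangle\qquad(x\in\mathcal F).$$
Lemma 3.4(i) supplies $\lambda$ and $v$ such that $q(\omega)\ge\langle\mu,f(\bar x,u)-r\varepsilon\rangle$. Since $(\lambda g)(\bar x,v)\le0$, the point $(\bar x,\omega)$ is feasible for both duals. Its Mond-Weir value lies in $P$.

Moreover, $q(\omega)\le L(\bar x,\omega)$ implies $(\lambda g)(\bar x,v)\ge-r\|\varepsilon\|_\infty$. Therefore
$$w(\bar x,\omega)+\|\varepsilon\|_\infty e-\varepsilon\ \ge\ f(\bar x,u)+(1-r)\|\varepsilon\|_\infty e-\varepsilon\ \ge\ f(\bar x,u)-r\varepsilon.$$
The right side lies in $P$, so Lemma 4.2 gives both assertions. □

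The next two examples show that no coordinate of these tolerances can be reduced. In both, $X=\mathbb R^n$, $K=\mathbb R_+$, $f_i(x)=x_i$ and $\bar x=0$.

**Example 4.4.** Suppose that $\eta_j<\varepsilon_j$. Let $C=\{x:x_j\ge0\}$ and $g\equiv-1$. Both (CS) and (RCCCQ) hold, and $\bar x$ is weakly efficient. Every dual value at $\bar x$ is at most $0$.

Take $\mu=e_j$, $\lambda=0$, $y_j=\varepsilon_j$, and $y_i=\eta_i+1$ for $i\ne j$. This point is feasible for both duals and has value $y>\eta$. Hence no $(\bar x,\omega)$ is weakly $\eta$-efficient for either dual.

**Example 4.5.** Suppose that $n\ge2$, $\varepsilon_1=\|\varepsilon\|_\infty$ and $\eta_2<\varepsilon_1$. Choose $s\in(0,1/2)$ with $\eta_2<(1-2s)\varepsilon_1$. Let $C=X$, and put
$$\ell_1(x)=-x_1-\varepsilon_1,\qquad\ell_2(x)=-x_2-\varepsilon_2-s\varepsilon_1,\qquad\ell_3(x)=x_1+x_2-1,\qquad\ell_*=(1-s)\ell_1+s\ell_2.$$
For $v\in\mathcal V=[0,4]$, let $\ell^v$ interpolate linearly between $\ell_*,\ell_2,\ell_3,\ell_1,\ell_*$ at $v=0,1,2,3,4$. Let $\rho$ be a positive continuous function equal to $\rho_0:=s^2\varepsilon_1/2$ on $[0,1]$ and to $2\varepsilon_1$ on $[3,4]$. Define
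$$g(x,v):=\max\{\ell^v(x),-\rho(v)\}.$$
(To define $g$ for all real $v$, as in [15], project $v$ onto $\mathcal V$.) Then $\mathcal F=\{x:\ell_1(x),\ell_2(x),\ell_3(x)\le0\}$, so $\bar x$ is weakly robust $\varepsilon$-efficient. It is also strictly feasible.

*Condition (RCCCQ) holds.* The set in Definition 3.2(i) represents the affine minorants of the functions $\lambda g(\cdot,v)$. Each of these minorants is nonpositive on $\mathcal F$.

Conversely, by the linear Farkas lemma, an affine function that is nonpositive on $\mathcal F$ is bounded above by $\sum_ic_i\ell_i$ for some $c_i\ge0$. Since $\ell_1+\ell_2+\ell_3$ is a negative constant, we may assume that one $c_i$ is zero. Then $\sum_ic_i\ell_i=\lambda\ell^v\le\lambda g(\cdot,v)$ for some $\lambda\ge0$ and $v$. So the set represents exactly the affine functions that are nonpositive on $\mathcal F$, and it is closed and convex.

*All Wolfe values at $\bar x$ are low.* Let $(0,\omega)$ be feasible for $(\mathrm{RMD_W})$. Since $L(\cdot,\omega)$ is bounded below, $\mu=-t\nabla\ell^v$ for some $t\in(0,\lambda]$. This excludes $v\in(1,3)$, where $-\nabla\ell^v$ has a negative coordinate. For the other values of $v$, we have $-\nabla\ell^v\in\Delta_n$. Thus $t=1$, $\lambda\ge1$, and
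$$\ell^v(x)=-\langle\mu,x\rangle-A,\qquad A:=\langle\mu,\varepsilon\rangle+\mu_2s\varepsilon_1.$$
If $v\in[0,1]$, then $\mu_2\ge s$, so $A\ge\langle\mu,\varepsilon\rangle+2\rho_0$ and $L(0,\omega)=-\lambda\rho_0$. At a point where $\ell^v=-\rho_0$, the function $L(\cdot,\omega)$ equals $\rho_0-A-\lambda\rho_0$. Hence
$$L(0,\omega)-q(\omega)\ge A-\rho_0>\langle\mu,\varepsilon\rangle,$$
which contradicts feasibility. Therefore $v\in[3,4]$. Then $\mu_1\ge1-s$, and $w(0,\omega)\le-(1-s)\varepsilon_1e$.

*A better dual point exists.* Let $\omega'$ have $\mu'=e_2$, $\lambda'=1$ and $v'=1$. Then
$$L(y,\omega')=\max\{-\varepsilon_2-s\varepsilon_1,\ y_2-\rho_0\}.$$
Every $y$ with $y_2=\rho_0-s\varepsilon_1$ gives a feasible point, and
$$w_2(y,\omega')=-s\varepsilon_1>-(1-s)\varepsilon_1+\eta_2.$$
The other coordinates of $w(y,\omega')$ can be made arbitrarily large. Hence no $(\bar x,\omega)$ is weakly $\eta$-efficient for $(\mathrm{RMD_W})$.

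Call $\eta\in\mathbb R^n_+$ *admissible* for a dual and a class of problems if, in every problem of the class, every weakly robust $\varepsilon$-efficient point $\bar x$ extends to a weakly $\eta$-efficient dual point $(\bar x,\omega)$.

**Corollary 4.6.** *The following statements hold, whether or not the objectives are required to be certain.*

(i) *For $(\mathrm{RMD_W})$ under (RCCCQ), $\eta$ is admissible if and only if $\eta\ge\|\varepsilon\|_\infty e$.*

(ii) *For $(\mathrm{RMD_W})$ under (CS), and for $(\mathrm{RMD_{MW}})$ under (RCCCQ), $\eta$ is admissible if and only if $\eta\ge\varepsilon$.*

*Proof.* Sufficiency is Theorem 4.3, and necessity in (ii) is Example 4.4. For (i), suppose that $\eta_j<\|\varepsilon\|_\infty$. If $\varepsilon_j=\|\varepsilon\|_\infty$, use Example 4.4. Otherwise relabel the objectives and use Example 4.5. □

**Remark 4.7.** Taking $\eta=2\varepsilon$ shows that [15, Theorem 5.10] is valid for all data exactly when $\max_i\varepsilon_i\le2\min_i\varepsilon_i$. No larger constant in place of $2$ makes it valid for all $\varepsilon$. The proof in [15] uses weak duality with the weights chosen at $\bar x$, although a competing dual point may carry different weights.

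## 5 Applications to Computational Complexity

In this section we study the cost of finding the multipliers of Theorem 4.3. We take $C=X=\mathbb R^d$, $m=0$ and $\varepsilon=\varepsilon_0e$ with $\varepsilon_0>0$. Both qualifications then hold, and the two duals coincide.

**Definition 5.1.** For $c\ge1$, a pair $(\mu,u)$ is a *$c$-multiplier* at $\bar x$ if $(\bar x,\mu,u)$ is a weakly $c\varepsilon$-efficient dual point. The point $\bar x$ is *$\varepsilon_0$-optimal on average* if $\frac1n\sum_iF_i(\bar x)\le p(e/n)+\varepsilon_0$.

Every weakly robust $\varepsilon$-efficient point has a $1$-multiplier, by Theorem 4.3. For certain objectives, Lemma 4.2 shows that every certificate is one. Uncertain objectives behave very differently, as the following construction shows.

Let $\Xi\subseteq\mathbb R^k$ be a compact convex set that contains $0$ and has $\|\cdot\|_\infty$-diameter at most $1$. Let $\varphi:\Xi\to[-1,1]^k$ be continuous, and let $\Lambda\ge0$ be such that all the functions $\frac\Lambda2\|\xi\|^2\pm\varphi_j(\xi)$ are convex. Given $\delta\in(0,1]$ and $c\ge1$, put
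$$a=\frac{\delta}{6k(1+k\Lambda)},\qquad\beta=\frac{k\Lambda}{a},\qquad\theta=\frac{\delta}{3(1+k\beta)},\qquad\eta_0=\frac{\theta\delta}{3(2k+1)},$$
$$\varepsilon_0=\frac{\eta_0}{c},\qquad B=\beta+\frac{1+\beta}{a},\qquad M=\left\lceil\frac{4kB}{\varepsilon_0}\right\rceil.$$
Let $Q(\xi):=\beta\|\xi\|^2/(4k)$ and $\psi(\xi):=\varphi(\xi)+\beta\xi$. For $i=(j,\sigma)\in I:=\{1,\dots,k\}\times\{-1,1\}$, define
$$d_i(\xi):=1+\sigma a\xi_j,\qquad h_i(\xi):=Q(\xi)+\frac{\sigma\psi_j(\xi)}{2a}.$$
Since $Q(\xi)=\frac1{2a}\cdot\frac\Lambda2\|\xi\|^2$, each $h_i$ is convex. On $\Xi$ we have
$$d_i\ge\tfrac12,\qquad|h_i|\le B,\qquad\sum_{i\in I}d_i=2k,\qquad\sum_{i\in I}h_i(\xi)=H(\xi):=\tfrac\beta2\|\xi\|^2.$$

The decision variable is $x=(x_i)_{i\in I}$, with $x_i\in\mathbb R^{k+1}$. Write $u=(u^0,u')\in\mathbb R\times\mathbb R^k$. For each $i\in I$, take the objective
$$\mathcal U_i:=\left\{\frac{(1,\xi)}{d_i(\xi)}:\xi\in\Xi\right\},\qquad f_i(x,u):=-\langle u,x_i\rangle-u^0h_i(u'/u^0).\tag{5.1}$$
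For an integer $N\ge1$, add $N$ identical objectives, indexed by $l=1,\dots,N$:
$$\mathcal U_l:=\{s(1,\xi):\xi\in\Xi,\ 1/M\le s\le1\},\qquad f_l(x,u):=\Big\langle u,\sum_{i\in I}x_i\Big\rangle.\tag{5.2}$$
Thus $n=2k+N$. Each uncertainty set is compact. It is also convex, being the intersection of the cone over $\{1\}\times\Xi$ with a hyperplane or a slab. Each objective is affine in $x$. It is concave in $u$, because the perspective of a convex function is convex.

**Theorem 5.2.** *For the problem (5.1)–(5.2) and $\bar x=0$, the following statements hold.*

(i) *The point $\bar x$ has a certificate that does not depend on $\varphi$. If $N=M$, then $\bar x$ is $\varepsilon_0$-optimal on average.*

(ii) *For every $c$-multiplier $(\mu,u)$ at $\bar x$, there is $\xi\in\Xi$ such that $u_i=(1,\xi)/d_i(\xi)$ for all $i\in I$, and*
$$\langle\varphi(\xi),\xi'-\xi\rangle\le\delta,\qquad\forall\xi'\in\Xi.\tag{5.3}$$

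*Proof.* (i) Take $u_i=(1,0)$ and $u_l=(1,0)/M$, with weights
$$\mu_i=\frac1{2k+M},\qquad\mu_l=\frac{M}{N(2k+M)}.$$
The terms in $x$ cancel and $H(0)=0$, so $L\equiv0$ and $q=0$. Since $F_i(0)\le2B$ and $F_l(0)=0$,
$$\langle\mu,F(0)\rangle\le\frac{4kB}{2k+M}\le\varepsilon_0.$$
So this multiplier is a certificate. If $N=M$, then $\mu=e/n$, and (3.1) gives the second assertion.

(ii) Since $L$ is affine in $x$, dual feasibility means that its gradient vanishes, that is,
$$\mu_iu_i=\sum_{l=1}^N\mu_lu_l\qquad(i\in I).\tag{5.4}$$
All scenarios have a positive first coordinate. Hence the right side is nonzero, for otherwise all the weights would vanish. The vectors $u_i$, $i\in I$, are therefore proportional, so $u_i=(1,\xi)/d_i(\xi)$ for one $\xi\in\Xi$. The dual value at $\bar x$ is
$$\bar w_i=-\frac{h_i(\xi)}{d_i(\xi)},\qquad\bar w_l=0.$$

Fix $\zeta\in\Xi$, and consider the competing multiplier
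$$\tilde u_i=\frac{(1,\zeta)}{d_i(\zeta)},\qquad\tilde u_l=(1,\zeta),\qquad\tilde\mu_i=\frac{d_i(\zeta)}{2k+1},\qquad\tilde\mu_l=\frac1{N(2k+1)}.$$
It satisfies (5.4), so it is feasible with every $y$. As $y$ varies, the coordinates $(w_i)_{i\in I}$ of its value range over all of $\mathbb R^I$. Each remaining coordinate equals
$$w_l=-H(\zeta)-\sum_{i\in I}d_i(\zeta)w_i.$$
Choose $w_i=\bar w_i+t$ with $t>\eta_0=c\varepsilon_0$. Because $(\mu,u)$ is a $c$-multiplier, we must have $w_l\le\eta_0$. Letting $t\downarrow\eta_0$ gives
$$\sum_{i\in I}\frac{d_i(\zeta)}{d_i(\xi)}h_i(\xi)\le H(\zeta)+(2k+1)\eta_0.\tag{5.5}$$

The left side of (5.5) equals $H(\xi)+\langle Z,\zeta-\xi\rangle$, where
$$Z_j=a\left(\frac{h_{(j,1)}(\xi)}{1+a\xi_j}-\frac{h_{(j,-1)}(\xi)}{1-a\xi_j}\right)=\frac{\psi_j(\xi)-2a^2\xi_jQ(\xi)}{1-a^2\xi_j^2}.$$
Using $a\le1/2$, $|\psi_j|\le1+\beta$ and $0\le Q\le\beta/4$, we obtain
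$$|Z_j-\psi_j(\xi)|\le\tfrac43a^2\big(1+\tfrac32\beta\big)\le2a^2(1+\beta)\le2a(1+k\Lambda)=\frac{\delta}{3k}.$$
Also, $H(\zeta)-H(\xi)=\beta\langle\xi,\zeta-\xi\rangle+\frac\beta2\|\zeta-\xi\|^2$. Thus (5.5) implies
$$\langle\varphi(\xi),\zeta-\xi\rangle\le\frac\beta2\|\zeta-\xi\|^2+\frac{\delta}{3k}\|\zeta-\xi\|_1+(2k+1)\eta_0.$$
Finally, take $\zeta=\xi+\theta(\xi'-\xi)$ and divide by $\theta$. This gives
$$\langle\varphi(\xi),\xi'-\xi\rangle\le\frac{\theta\beta k}{2}+\frac\delta3+\frac\delta3\le\delta.\qquad\square$$

We first apply Theorem 5.2 to *linear instances*. In these, each $\mathcal U_i$ is a unit simplex and
$$f_i(x,u_i)=\sum_su_{is}\big(\langle A_{is},x\rangle+b_{is}\big).$$
The input consists of the rational data $A_{is}$, $b_{is}$, $\varepsilon_0$ and a rational weakly robust $\varepsilon$-efficient point $\bar x$. The last property can be checked by linear programming.

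**Theorem 5.3.** *For linear instances, the following statements hold.*

(i) *For every fixed $c\ge1$, finding a $c$-multiplier is PPAD-complete.*

(ii) *For every fixed $\alpha\in(0,1]$, finding an $n^{1-\alpha}$-multiplier is PPAD-hard, even if $\bar x$ is $\varepsilon_0$-optimal on average.*

(iii) *If $\bar x$ is $\varepsilon_0$-optimal on average, an $n$-multiplier can be found in polynomial time.*

*Proof. Hardness.* Let $(R_1,R_2)$ be a game as in Lemma 2.2. Take $k=2r$, $\delta=1/r$, $\Xi=\Delta_r\times\Delta_r-(e_1,e_1)$, and
$$\varphi\big((z^1,z^2)-(e_1,e_1)\big):=(R_1z^2,R_2^\top z^1).$$
A solution of (5.3) gives a $1/r$-approximate Nash equilibrium.

Since $\varphi$ is affine, we may take $\Lambda=0$. Each $h_i$ is then affine, and each objective is linear in its scenario. Each uncertainty set is the convex hull of at most $2r^2$ explicit rational points. Writing scenarios as convex combinations of these points gives a linear instance with the same dual values.

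Take $N=M$ and let $c$ be an integer. The formulas for the parameters give $n\le cD$, where $D$ is an integer that is independent of $c$ and polynomially bounded in $r$. For fixed $c$, Theorem 5.2 proves the hardness in (i); a noninteger factor is first rounded up.

For (ii), take $c=D^t$ with $t=\lceil1/\alpha\rceil$. The instance still has polynomial size, and $n^{1-\alpha}\le D^{(t+1)(1-\alpha)}\le c$. So every $n^{1-\alpha}$-multiplier is a $c$-multiplier, and Theorem 5.2 applies again.

*Membership in PPAD.* Translate so that $\bar x=0$, and consider the polytope
$$\Pi:=\Big\{\pi\ge0:\ \sum_{i,s}\pi_{is}=1,\ \sum_{i,s}\pi_{is}A_{is}=0\Big\}.$$
A point $(y',\mu',u')$ is dual feasible exactly when $\pi':=(\mu_i'u_{is}')$ belongs to $\Pi$. In particular, $\Pi\ne\emptyset$ by Theorem 4.3. The value $w'$ of such a point satisfies
$$\langle\mu',w'\rangle=\sum_{i,s}\pi'_{is}b_{is}.\tag{5.6}$$
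Conversely, $\pi\in\Pi$ determines a feasible multiplier through $\mu_i=\sum_s\pi_{is}$ and $u_{is}=\pi_{is}/\mu_i$. When $\mu_i=0$, we choose a vertex $u_i$ with $f_i(0,u_i)=F_i(0)$.

Let $b_-$ and $b_+$ be the least and greatest of the numbers $b_{is}$. Put
$$\sigma:=\frac{\varepsilon_0}{2n(1+b_+-b_-)},\qquad\hat w_i(\pi):=\frac{\sum_s\pi_{is}b_{is}+\sigma b_-}{\mu_i+\sigma},\qquad\Phi_{is}(\pi):=b_{is}-\hat w_i(\pi).$$
Then $b_-\le\hat w_i(\pi)\le f_i(0,u_i)\le b_+$, and
$$\langle\Phi(\pi),\pi\rangle=\sigma\sum_i(\hat w_i(\pi)-b_-)\le\varepsilon_0/2.$$
Suppose that
$$\langle\Phi(\pi),\pi'-\pi\rangle\le\varepsilon_0/2,\qquad\forall\pi'\in\Pi.\tag{5.7}$$
By (5.6), every dual feasible point then satisfies $\langle\mu',w'-f(0,u)\rangle\le\langle\Phi(\pi),\pi'\rangle\le\varepsilon_0$. So $\pi$ determines a $1$-multiplier, which is a $c$-multiplier for every $c\ge1$.

The map $G(\pi):=\operatorname{proj}_\Pi(\pi+\Phi(\pi))$ can be evaluated exactly in polynomial time by convex quadratic programming [9]. It has a Lipschitz constant of polynomial bit length. The projection inequality gives
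$$\langle\Phi(\pi),\pi'-\pi\rangle\le(2+\|\Phi(\pi)\|)\,\|G(\pi)-\pi\|.$$
Since $|\Phi_{is}|\le b_+-b_-$, Lemma 2.3 places the search for a solution of (5.7) in PPAD.

*Proof of (iii).* Theorem 3.5 gives a feasible multiplier with $f(0,u)\in P$. Testing this inclusion with $\nu=e/n$ yields
$$\sum_i\big(F_i(0)-f_i(0,u_i)\big)\le n\varepsilon_0.$$
Every summand is nonnegative. Hence the linear system
$$\pi\in\Pi,\qquad\sum_s\pi_{is}\big(b_{is}-F_i(0)+n\varepsilon_0\big)\ge0\quad(i=1,\dots,n)$$
has a solution. Any solution determines a feasible multiplier with $f(0,u)+n\varepsilon\ge F(0)$. By (5.6), every dual feasible point satisfies $\langle\mu',w'\rangle\le\langle\mu',F(0)\rangle$. So this multiplier is an $n$-multiplier. □

For nonlinear dependence on the scenarios, we obtain an unconditional lower bound. A *first-order query* returns the value and the gradient of one $f_i$ at one point of $X\times\mathcal U_i$.

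**Theorem 5.4.** *For every $c\ge1$ and $n\ge3$, there is a family of unconstrained problems with $n$ objectives and $O(n^2)$ variables that has the following properties.*

(i) *The objectives are of class $C^2$, affine in $x$ and concave in the scenarios.*

(ii) *All members share the same uncertainty sets, the same $\varepsilon_0\ge c^{-1}n^{-O(1)}$, and the same certificate for $\bar x=0$.*

(iii) *Every deterministic algorithm that knows these common data and finds a $c$-multiplier at $\bar x$ makes $2^{\Omega(n)}$ first-order queries in the worst case.*

*The implied constants are absolute.*

*Proof.* Write $n=2k+N$ with $N\in\{1,2\}$. Let $\Xi=[0,1]^k$, and let $\Psi$ be a map as in Lemma 2.4. We smooth $\Psi$ by averaging over diagonal shifts of a grid, a variant of the sampling device in [3].

Put $T=\lceil2(\kappa+k)/\gamma\rceil$. Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $b(t):=\chi(T\operatorname{dist}(t,\mathbb Z))$ and $z^s(\xi):=T\xi+(s/T)e$. Define
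$$\tilde\Psi(\xi):=\frac1T\sum_{s=0}^{T-1}\Big(\prod_{j=1}^kb(z_j^s(\xi))\Big)\,\Psi\Big(\frac{\lfloor z^s(\xi)\rfloor}{T}\Big),$$
where the floor is taken coordinatewise. The arguments of $\Psi$ lie in $\Xi$, within $\|\cdot\|_\infty$-distance $1/T$ of $\xi$. Each summand lies in $\Xi$, so $\tilde\Psi$ maps $\Xi$ into itself.

Each product vanishes near the discontinuities of the corresponding floor. Thus $\tilde\Psi$ is $C^2$, with second partial derivatives of size $O(T^4)$. Its value and derivatives at a point are determined by $T$ values of $\Psi$.

For each $j$, the inequality $b(z_j^s)<1$ forces $\operatorname{dist}(z_j^s,\mathbb Z)<1/(2T)$, which holds for at most one $s$. Hence all but at most $k$ of the products equal $1$, and
$$\|\tilde\Psi(\xi)-\Psi(\xi)\|_\infty\le\frac{\kappa+k}{T}\le\frac\gamma2.$$

Apply Theorem 5.2 with $\varphi(\xi)=\tilde\Psi(\xi)-\xi$, $\delta=\gamma^2/4$, and a number $\Lambda=O(kT^4)$ that does not depend on $\Psi$. Properties (i) and (ii) follow from the construction and Theorem 5.2(i).

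A $c$-multiplier reveals a point $\xi$ satisfying (5.3). Taking $\xi'=\tilde\Psi(\xi)$ gives $\|\varphi(\xi)\|^2\le\gamma^2/4$, and therefore $\|\Psi(\xi)-\xi\|_\infty\le\gamma$. Each first-order query can be answered with $T=O(k)$ evaluations of $\Psi$. Lemma 2.4 now proves (iii). □

**Remark 5.5.** Theorems 5.3 and 5.4 concern multipliers at the prescribed point $\bar x$, which is what the strong duality theorems promise. They do not say that the primal problem is hard. They also depend on the form of the duals: moving the uncertain objectives into the constraints by epigraph variables, as is common in robust optimization [8], produces different dual problems.

## 6 Conclusions

We have determined the least tolerances in Wolfe and Mond-Weir approximate strong duality under the constraint qualification of [15]. We have also determined the least Wolfe tolerance under constraint-wise concave uncertainty and Slater's condition. These tolerances remain valid when the objectives depend concavely on uncertain parameters, but the multipliers can then be hard to compute. For every fixed factor, including $2$, finding them is PPAD-complete for unconstrained linear data. For smooth convex-concave data, it takes exponentially many deterministic queries, even when an optimality certificate is known.
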